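# Optimally Robust Control of Unknown Under-Actuated Systems: The Price of (More) Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box control of a linear system with $n$ states and $m$ inputs under *model misspecification*, i.e., unmodeled dynamics with $\ell_2$-gain $h$ and memory $\tau\le\infty$. For systems that admit a feedback with closed-loop gain $\gamma$, the best possible robustness is $h<1/\gamma$. Chen, Ghai, Hazan and Megretski asked whether optimal robustness can be attained efficiently for unknown under-actuated systems.

We first design the Sliding Window Falsification with Confidence Widening (SWF-CW) algorithm. It tolerates every $h<1/\gamma$ with gain $\exp\exp O(m\min\{m,\tau\})$, *independently of $n$*. We then obtain the same bound without knowing $\tau$. Finally, we prove a matching lower bound when $h$ is near $1/\gamma$. In the original model, where $\tau=\infty$, the minimax gain is therefore $\exp\exp\Theta(m^2)$. Optimal robustness is efficiently attainable with a bounded number of inputs, whereas exhaustive search is essentially optimal when $n=2m$.

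## 1 Introduction

Suppose that a controller is connected to a linear plant about which it knows almost nothing. It repeatedly reads the state and applies an input. Its goal is a small *$\ell_2$-gain*: the size of the trajectory should be bounded by a multiple of the size of the external disturbance. Four difficulties arise.

- **Uncertainty:** The plant is unknown, and no stabilizing feedback is supplied.
- **Misspecification:** The linear model is inexact. Its error scales with the trajectory and may depend on the past.
- **Under-Actuation:** There may be far fewer inputs than states, so the state cannot be placed at will for testing.
- **Exogeneity:** The disturbance is adversarial and of unknown size, and the plant may drift.

Parts of this list are well understood. Without uncertainty, the small gain theorem (Zames, 1966) shows that a feedback with closed-loop gain $\gamma$ tolerates misspecification of every size $h<1/\gamma$. Without misspecification, Chen and Hazan (2021) showed that a cost exponential in the dimension is unavoidable, and that it suffices for controllable plants. Without under-actuation, Chen et al. (2022) obtained singly exponential gain for $h\le 1/(12\sqrt n)$.

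When these three difficulties occur together, dimension-free robustness can be obtained by searching through controllers (Cusumano and Poolla, 1988). The resulting gain is doubly exponential in the dimension. Chen et al. (2022, Section 5) call the under-actuated case their most important open question, and ask: "Are efficient and optimally-robust algorithms possible?" They also ask about misspecification that depends on the inputs.

| | Plants | Robustness | Gain |
|---|---|---|---|
| Chen et al. (2022) | fully actuated | $1/(12\sqrt n)$ | $\exp\tilde O(n)$ |
| Cusumano and Poolla (1988) | under-actuated | dimension-free | doubly exponential in the dimension |
| **This paper, upper bound** | under-actuated | every $h<1/\gamma$ | $\exp\exp O(m\min\{m,\tau\})$ |
| **This paper, lower bound** | $n\ge 2m$ | $h$ near $1/\gamma$ | $\exp\exp\Omega(m\min\{m,\tau\})$ |

*Table 1: Robustness and gain in black-box control. The earlier results have $\tau=\infty$.*

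We answer these questions by falsification with a margin, which resembles the *confidence widening* that Cheung, Simchi-Levi and Zhu (2020) introduced for drifting Markov decision processes (MDPs). They enlarge a confidence region by a margin $\eta$. Either the larger region contains an MDP of small diameter, or an amount $\eta$ of a finite variation budget has been spent.

A similar alternative holds for feedback matrices. A candidate is trusted for as long as a good feedback could lie in a widened region around it. Each refutation can then be charged to a budget whose size depends on $m$ but not on $n$.

### 1.1 Summary of Main Contributions

Let $V$ be the total variation of the plant. The problem of Chen et al. (2022) has $V=0$ and $\tau=\infty$.

- We design SWF-CW and prove that, for every $h<1/\gamma$,
$$\ln\mathrm{Gain}\le(1+V)\exp O(m\min\{m,\tau\}).$$
The misspecification may depend on both states and inputs. For $\tau=\infty$, the algorithm uses polynomial memory and polynomial time per step.
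- We design the Rotation-over-Windows (ROW) algorithm, which has the same guarantee without knowing $\tau$.
- We prove that these bounds are tight. For $\gamma\ge6$, $0.92\le h\gamma<1$, $n\ge2m$ and large $m$, the minimax gain $G^*$ satisfies
$$\ln\ln G^*=\Theta\big(m\min\{m,\tau\}+\ln(1+V)\big).$$
The constant $0.92$ can be lowered towards $1/\sqrt2$ as $\gamma$ and the bound on the plant's norm grow. The lower bound for time-invariant plants also covers randomized controllers.

## 2 Problem Formulation

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For a signal $x$ and a set of times $I$, we put $\|x\|_I^2=\sum_{t\in I}|x_t|^2$. We omit $I$ when it contains all times. States and inputs are zero at times $t\le0$.

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the parameters $\gamma,M,h$ defined below. They never depend on $n,m,\tau$ or $V$.

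### 2.2 Control Protocol

**Model Primitives:** At time $t\ge1$, the controller observes $x_t\in\mathbb R^n$ and chooses $u_t\in\mathbb R^m$. With $z_t=(x_t,u_t)$ and $\Theta_t=[A_t\ B_t]$, the state evolves as
$$x_{t+1}=\Theta_tz_t+w_t+f_t,\qquad x_1=f_0. \tag{1}$$

**Misspecification:** The term $w_t$ is a causal function of the trajectory. It satisfies
$$\|w\|_{[s,t]}\le h\,\|z\|_{[s-\tau+1,\,t]}\qquad\text{for all }1\le s\le t. \tag{2}$$
Here $\tau\in\{1,2,\dots,\infty\}$ is the *memory*. Condition (2) holds whenever $w$ is the output of an operator with $\ell_2$-gain at most $h$ that reads only the last $\tau$ values of $z$. With $\tau=\infty$ and $x$ in place of $z$, it is the assumption of Chen et al. (2022).

**Exogeneity:** The quantities $F=\|f\|$ and $V=\sum_t\|\Theta_{t+1}-\Theta_t\|$ are finite. Our algorithms know neither of them.

**Definition 1.** A matrix $K\in\mathbb R^{m\times n}$ is a *$\gamma$-feedback* for $[A\ B]$ if, for every square-summable $v$, the solution of $\xi_{i+1}=(A+BK)\xi_i+v_i$ with $\xi_0=0$ satisfies
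$$\|\xi\|^2+\|K\xi\|^2\le\gamma^2\|v\|^2.$$

Taking $v$ to be an impulse shows that $\|K\|\le\gamma$. Hence $\|K\|_F^2\le m\gamma^2$.

**Assumption 1.** For known $\gamma,M\ge1$, every $\Theta_t$ satisfies $\|\Theta_t\|\le M$ and has a $\gamma$-feedback.

We assume neither controllability nor any rank condition on $B_t$.

**Gain:** The gain of a controller is the supremum of $\|z\|/\|f\|$ over all $f\neq0$, all $w$ satisfying (2), and all plant sequences that satisfy Assumption 1 and have variation at most $V$. The minimax gain $G^*$ is the infimum of the gain over deterministic controllers.

The next proposition explains why we call the range $h<1/\gamma$ optimal.

**Proposition 1.** *If $h\ge1/\gamma$, then $G^*=\infty$.*

*Proof.* The zero matrix is a $\gamma$-feedback for $A=(1-1/\gamma)I$ and $B=0$. Take $w_t=x_t/\gamma$ and $f_t=0$ for $t\ge1$. Then $x_t=f_0$ for all $t$. ∎

From now on, $\delta:=1-h\gamma>0$.

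**Remark 1.** When $w$ scales with the state alone, one may prefer to measure robustness by the gain $\gamma_x$ from $v$ to $\xi$. Replacing $u$ by $\epsilon u$ turns $K$ into a $\gamma_x\sqrt{1+\epsilon^2\|K\|^2}$-feedback, at the cost of a larger $M$. Given a bound on $\|K\|$, our upper bounds therefore cover every $h<1/\gamma_x$ as well.

## 3 Related Works

### 3.1 Black-Box Control

The lower bound $2^{\Omega(n)}$ of Chen and Hazan (2021) uses plants with $m=n$ and no misspecification. Hu et al. (2022) reduce the cost of stabilization when there are few unstable modes, under spectral assumptions. Tsiamis et al. (2022) show that under-actuation can make learning hard because system-theoretic quantities grow with the dimension. In our hard instances, $\gamma$ and $M$ stay fixed.

Rantzer (2026) and Ho (2026) study exact minimax problems for single-input and scalar plants, respectively. Yu et al. (2023) stabilize drifting plants that lie in a known polytope of stabilizable models.

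### 3.2 Switching and Unfalsified Control

Discarding a controller once the trajectory contradicts its guarantee is a classical method (Fu and Barmish, 1986; Cusumano and Poolla, 1988; Safonov and Tsao, 1997). We use such a test, and we generate new candidates from the failed trajectories. This removes the dependence on $n$.

### 3.3 Online Learning

The budget-aware analysis of drift comes from Cheung et al. (2020), whose widening alternative resembles ours. Splitting a refuted learner into weighted copies, one for each possible correction, is a technique from mistake-bound learning with weak feedback (Auer and Long, 1999; Long, 2020). Each of our corrections is a Kaczmarz projection step.

Du et al. (2020) and Lattimore et al. (2020) use misspecification to hide a *vector* for exponentially many queries. Our lower bound hides a *matrix*, which is the source of the exponent $m^2$.

## 4 Sliding Window Falsification with Confidence Widening

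### 4.1 Design Challenge: Failure of Fixed Lists and of Identification

The simplest approach is to try feedback matrices from a fixed list. Such a list must be long even when $m=1$. For a unit vector $\phi$, the plant $A=2\phi\phi^\top$, $B=\phi$ has the $\sqrt5$-feedback $-2\phi^\top$. A row $K$ stabilizes this plant only if $K\phi<-1$. If $\|K\|\le\gamma$, the standard bound on spherical caps shows that this holds for at most a fraction $e^{-n/(2\gamma^2)}$ of all $\phi$.

Another approach is to identify the plant first. Section 6 shows that the data can be independent of the relevant parameter for exponentially many steps.

We therefore learn only from the failures of our own inputs. The failure of a single matrix says little, so we arrange for each failure to exclude a widened region.

### 4.2 Design Overview

SWF-CW takes a window $W\in\{1,2,\dots,\infty\}$ and sets
$$\eta=\frac{\delta}{16\gamma M},\qquad R=\frac{12\gamma}{\delta},\qquad D=\Big\lceil\frac{m\gamma^2}{\eta^2}\Big\rceil .$$
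It tracks the total energy and the sliding window energy,
$$S_t=\|x\|^2_{[1,t]},\qquad E_t=\|x\|^2_{[t-W+1,\,t]}.$$

Let $\mathcal N$ be the set of points of $(\eta/\sqrt m)\mathbb Z^m$ with norm at most $\gamma$, and let $J=|\mathcal N|$. Rounding each coordinate towards zero maps the ball of radius $\gamma$ into $\mathcal N$ with error at most $\eta$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, so a volume comparison gives $J\le(5\gamma/\eta)^m$.

For finite $W$, put $\ell=\lceil2R^2\rceil W$ and $\alpha=J^{-\ell}/2$. For $W=\infty$, put $\alpha=1/2$.

The algorithm keeps a list of *candidates*, which are $m\times n$ matrices of norm at most $\gamma$. Each candidate has an integer depth $d(K)$ and a weight $(2DJ)^{-d(K)}$. Time is divided into *trials*, trials are grouped into *episodes*, and episodes are grouped into *phases*. The list changes only between episodes. A phase ends when the list becomes empty.

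### 4.3 Policy Construction

#### 4.3.1 Trials

Each trial begins with a *committee*. For finite $W$, the committee is the whole list. For $W=\infty$, it consists of the last candidate on the list.

At time $t$, each member $K$ votes for the rounding of $Kx_t/|x_t|$. The point $\omega\in\mathcal N$ that receives the most weight wins, and the input is $u_t=|x_t|\omega$. Members that voted otherwise leave the committee. If $x_t=0$, then $u_t=0$ and nobody leaves. Consequently,
$$|u_t|\le\gamma|x_t|,\qquad |z_t|\le2\gamma|x_t|,\qquad |u_t-Kx_t|\le\eta|x_t|\ \text{ for every remaining member }K. \tag{3}$$

A trial that starts at time $s$ is checked at every $t>s$, once $x_t$ has been observed.

- It *fails* if $\|x\|^2_{[s,t]}>R^2E_s$.
- Otherwise, it *passes* if $E_t\le E_s/2$.

In either case the trial ends, its *energy* is $\|x\|^2_{[s,t]}$, and the next trial starts at time $t$.

#### 4.3.2 Widened Confidence Regions

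Let $\Lambda$ be the total energy of the failed trials in the current episode. An episode that starts at time $a$ ends as soon as $\Lambda>S_a$.

For a candidate $K$, let $\mathcal F_K$ be the set of failed trials of the episode in which $K$ stayed on the committee throughout. Let $\Lambda_K$ be their total energy. At the end of the episode, $K$ is *refuted* if $\Lambda_K\ge\alpha\Lambda$. For a refuted candidate, define
$$\Sigma_K=\frac1{\Lambda_K}\sum_{[s,t]\in\mathcal F_K}\ \sum_{i=s}^{t-1}x_ix_i^\top,\qquad
\mathcal H_K(\eta)=\Big\{K':\big\|(K'-K)\Sigma_K^{1/2}\big\|_F<2\eta\Big\}.$$
Note that $\operatorname{tr}\Sigma_K\le1$.

The region $\mathcal H_K(\eta)$ widens the set of matrices that agree with $K$ on the recorded states. We have chosen $R$ large enough that a refutation excludes this entire region, even if the plant has drifted by $\eta$.

#### 4.3.3 Splitting

Let $\phi_1,\dots,\phi_n$ be orthonormal eigenvectors of $\Sigma_K$, in order of decreasing eigenvalue. The *children* of $K$ have depth $d(K)+1$. They are
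$$\operatorname{Proj}\big(K+(\omega-K\phi_i)\phi_i^\top\big),\qquad i\le\min\{D,n\},\quad \omega\in\mathcal N. \tag{4}$$
Here $\operatorname{Proj}$ truncates the singular values at $\gamma$. It is the Frobenius projection onto the convex set $\{K:\|K\|\le\gamma\}$.

> **Algorithm 1: SWF-CW**
>
> **Input:** $\gamma,M,h$ and a window $W$. The list is initially empty.
>
> **For** each episode:
> 1. If the list is empty, begin a new phase by inserting the zero matrix at depth $0$.
> 2. Let $a$ be the current time. Run trials until $\Lambda>S_a$.
> 3. Remove all refuted candidates.
> 4. Append the children (4) of each removed candidate whose depth is less than $D$.

### 4.4 Performance Analysis: What Widening Buys

The first two lemmas hold for every $W$, whether or not $W\ge\tau$. They bound the growth within an episode and the length of a phase.

**Lemma 1.** *Let $C_0=16\gamma MR$. Throughout an episode that starts at time $a$, including its final time, $\sqrt{S_t}\le C_0\max\{\sqrt{S_a},F\}$.*

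**Lemma 2.** *A phase contains at most $N_W$ episodes, where*
$$N_\infty=2(DJ)^D=e^{O(m^2)},\qquad N_W=1+\frac{2D}{\alpha}\ln(2DJ)=e^{O(mW)}\quad(W<\infty).$$

The proofs are in Appendices A and B. Next, we show that a refutation excludes the widened region once the trajectory dominates the disturbance. Put $F_1=F/(\eta\sqrt\alpha)$.

**Proposition 2.** *Let $W\ge\tau$, and consider a completed episode whose starting time $a$ satisfies $\sqrt{S_a}\ge F_1$. Let $\Theta$ be a plant with $\|\Theta\|\le M$ and a $\gamma$-feedback $K^*$. If $\|\Theta_t-\Theta\|\le\eta$ throughout the episode, then $K^*\notin\mathcal H_K(\eta)$ for every refuted candidate $K$.*

The proof is in Appendix C. Our first main result follows.

**Theorem 1.** *For every $h<1/\gamma$ and $W\ge\tau$, SWF-CW satisfies*
$$\ln\mathrm{Gain}\le N_W\Big(2+\frac V\eta\Big)\ln C_0+\ln\frac{2\gamma}{\eta\sqrt\alpha}.$$
*Choose $W=\tau$ if $\tau<m$, and $W=\infty$ otherwise. Then, for every $n$,*
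$$\ln\mathrm{Gain}\le(1+V)\exp O(m\min\{m,\tau\}). \tag{5}$$

*Proof Sketch.* Appendix D gives the full proof. Suppose that $K^*$ lies outside the widened region of $K$. Then some child of $K$ is closer to $K^*$ by $2\eta^2$ in squared Frobenius distance. This distance starts at no more than $m\gamma^2$, so one line of descendants is never exhausted. A phase can therefore end only if the disturbance is still significant, or if the plant has spent more than $\eta$ of its variation budget. ∎

**Remark 2.** For $W=\infty$, the algorithm is a depth-first search, and children can be generated one at a time. It stores at most $D$ ancestors, each with at most $D$ eigenvectors and a pointer to its next child. Its memory and its work per step are polynomial in $n$, $m$ and $\gamma M/\delta$, counting real arithmetic and standard matrix factorizations. For fixed $m$, a phase tries only $O(1)$ candidates, however large $n$ is. For finite $W$, the list can be exponentially long in $m$ and $W$.

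## 5 Rotation-over-Windows: Towards Unknown Memory

The choice $W=\infty$ is always valid, but it pays the exponent $m^2$ even when the memory is short. To adapt to $\tau$, we use the fact that Lemma 1 holds for every window. An episode run with the wrong window increases the bound on the trajectory by only a constant factor.

ROW keeps one copy of SWF-CW for each window in
$$\mathcal W=\{2^j:j\ge0,\ 2^j<m\}\cup\{\infty\}.$$
The copies take turns in cyclic order, each running one episode. Every copy keeps its own list, and computes $S_t$ and $E_t$ from the common trajectory. Appendix E proves the following.

**Theorem 2.** *For every $h<1/\gamma$, ROW satisfies (5) simultaneously for all $\tau$ and $V$.*

## 6 The Perils of Memory in Controlling Under-Actuated Systems

Cheung et al. (2020, Section 6) exhibit well-connected MDPs whose pooled data resemble a nearly disconnected one. Misspecification has a similar effect in control. We construct plants that all have $\gamma$-feedbacks, but whose average has no path from the input to part of the state. The unmodeled dynamics make each plant imitate this average while driving that part of the state upwards.

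For $\gamma\ge6$ and $M\ge1$, let
$$\rho=\sqrt{2+M^{-2}},\qquad b=\frac{\rho}{2\sqrt{\gamma^2-4}},\qquad \nu=\min\{m,\tau\}.$$
Then $b\gamma<0.92$ and $b<1/6$. Moreover, $b\gamma\to1/\sqrt2$ as $\gamma,M\to\infty$.

**Theorem 3.** *Let $\gamma\ge6$, $M\ge1$ and $b<h<1/\gamma$. There are $c>0$ and $m_0$, depending only on $\gamma,M,h$, with the following property. Let $m\ge m_0$, $n\ge2m$ and $1\le\tau\le\infty$. For every controller, possibly randomized, there exist*

- *a time-invariant plant satisfying Assumption 1,*
- *a fixed disturbance $f\ne0$, and*
- *a causal $w$ satisfying (2), even with $x$ in place of $z$,*

*such that $\|x\|\ge\exp(\exp(cm\nu))\,\|f\|$ with probability at least $1-e^{-cm\nu}$.*

For an orthogonal $m\times m$ matrix $Q$, consider the plant with state $x=(p,y)\in\mathbb R^m\times\mathbb R^m$ given by
$$p_{t+1}=(1-b)p_t+bQy_t,\qquad y_{t+1}=Mu_t. \tag{6}$$
If $n>2m$, we add coordinates with zero dynamics and never excite them. The following two lemmas are proved in Appendix F. The second is a standard concentration bound.

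**Lemma 3.** *The plant (6) satisfies Assumption 1.*

**Lemma 4.** *Let $Q$ be uniformly distributed on the orthogonal group. For every fixed matrix $\Psi$ and every $r>0$,*
$$\Pr\big[\langle Q,\Psi\rangle>r\|\Psi\|_F\big]\le e^{-mr^2/6}.$$

*Proof of Theorem 3.* We first prescribe a slowly turning, slowly growing trajectory for $p$. Let
$$b_1=\frac{b+h}2,\qquad L=\Big\lceil\frac{16}{h-b}\Big\rceil,\qquad k=\lfloor m/2\rfloor,\qquad T_0=Lk,\qquad\lambda=2^{1/(2T_0)}.$$
For $m\ge2$, we have $T_0>m$. Define
$$q_t=k^{-1/2}\Big(\cos\frac{2\pi jt}{T_0},\ \sin\frac{2\pi jt}{T_0}\Big)_{j=1}^k,\qquad p_t=\lambda^tq_t,\qquad g_t=p_{t+1}-(1-b)p_t,$$
where a zero coordinate is appended to $q_t$ if $m$ is odd.

We have $|q_t|=1$ and $q_{t+1}=Uq_t$ for a rotation $U$ with $\|U-I\|\le2\pi/L$. Also, $\lambda-1\le1/(2L)$. Thus $g_t=\Gamma p_t$, where
$$\Gamma=bI+(\lambda U-I),\qquad\|\Gamma\|\le b+8/L\le b_1. \tag{7}$$

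By trigonometric orthogonality, $\sum q_iq_i^\top\preceq(L/2)I$ over any $T_0$ consecutive times. Split the past into blocks of $T_0$ steps and use $\lambda^{2T_0}=2$. This gives
$$\Big\|\sum_{i=1}^tp_ip_i^\top\Big\|\le L\lambda^{2t},\qquad\text{while}\qquad\|p\|^2_{[t-\nu+1,\,t]}\ge\frac\nu2\lambda^{2t}\quad\text{for }t\ge T_0. \tag{8}$$

Next, we specify the adversary. Set $f_0=(p_1,0)$. For $t\ge1$, both $f_t$ and $w_t$ act only on the $p$-coordinates. Let
$$f_t=g_t\mathbf 1[t<T_0],\qquad \tilde w_t=g_t\mathbf 1[t\ge T_0]-bQy_t.$$
The adversary plays $w_t=\tilde w_t$ unless this would violate
$$\|w\|_{[s,t]}\le h\|x\|_{[s-\tau+1,\,t]} \tag{9}$$
for some $s\le t$. In that case it plays $w_t=0$. By induction on $t$, (9) holds on every trajectory. Moreover, $\|f\|^2\le2T_0$.

Draw $Q$ uniformly, and fix the controller's random seed. Consider the *scripted run*, in which the controller is shown the prescribed $p_t$, together with $y_1=0$ and $y_{t+1}=Mu_t$. This run does not depend on $Q$. By (6), the true run coincides with it for as long as $\tilde w$ satisfies (9) along the scripted run.

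We now bound the probability that $\tilde w$ violates (9) on a given interval $I=[s,t]$ of the scripted run. Write $I^+=[s-\tau+1,t]$. If $t<T_0$, then (9) holds because $b<h$. Otherwise, put
$$\Psi=\sum_{i\in I,\ i\ge T_0}g_iy_i^\top,$$
which does not depend on $Q$. Expanding the squares and using (7), we get
$$\|\tilde w\|_I^2\le b_1^2\|x\|_I^2-2b\langle Q,\Psi\rangle .$$
By (7) and (8),
$$\|\Psi\|_F\le b_1\sqrt L\,\lambda^t\|y\|_I\le b_1\sqrt{\frac{2L}\nu}\,\|p\|_{I^+}\|y\|_{I^+}\le b_1\sqrt{\frac L{2\nu}}\,\|x\|^2_{I^+}.$$
A violation of (9) therefore implies
$$\langle Q,-\Psi\rangle>\kappa\sqrt\nu\,\|\Psi\|_F,\qquad\text{where }\ \kappa=\frac{h^2-b_1^2}{b\,b_1\sqrt{2L}}>0 .$$
By Lemma 4, this has probability at most $e^{-\kappa^2m\nu/6}$.

Let $T=\lfloor e^{\kappa^2m\nu/24}\rfloor$, and take a union bound over the at most $T^2$ intervals in $[1,T]$. With probability at least $1-e^{-\kappa^2m\nu/12}$, the true run follows the script up to time $T$. On this event,
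$$\frac{\|x\|}{\|f\|}\ge\frac{|p_T|}{\sqrt{2T_0}}=\frac{2^{T/(2T_0)}}{\sqrt{2T_0}}. \tag{10}$$

The probability bound holds for every seed. By Fubini's theorem, it also holds over the seed for some fixed $Q$. Since $T_0\le Lm$, the theorem follows with $c=\kappa^2/48$ and $m_0$ large enough. ∎

**Corollary 1.** *Under the conditions of Theorem 3, for every $V\ge0$,*
$$\ln\ln G^*=\Theta\big(m\min\{m,\tau\}+\ln(1+V)\big).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, we add a drifting instance. Against a deterministic controller, choose $Q_t\in\{I,-I\}$ so that $\langle g_t,Q_ty_t\rangle\ge0$ along the scripted run. Then $|\tilde w_t|\le b_1|x_t|$, so (9) holds.

Each change of sign costs variation $2b$. The script can therefore be followed up to time
$$T'=1+\lfloor V/(2b)\rfloor\ge(1+V)/2,$$
after which we freeze the plant and set $w=0$. Thus $G^*$ is at least the right side of (10) with $T$ replaced by $\max\{T,T'\}\ge\sqrt{TT'}$. Taking logarithms twice proves the claim. ∎

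**Remark 3.** To expose the plant, the controller must correlate its inputs with $Q$. Against memoryless misspecification, it is enough to do so in one direction, and a guess succeeds with probability $e^{-\Theta(m)}$. Memory lets the adversary average its error over about $\nu$ directions, which multiplies the exponent by $\nu$.

When $n=2m$ and $\tau=\infty$, a fixed-resolution net of all feedback matrices has $e^{\Theta(m^2)}$ elements. The proof shows that every controller can be made to diverge for $e^{\Omega(m^2)}$ steps. Exhaustive search is thus optimal up to the constant in this exponent.

## 7 Conclusion

We determined the price of optimal robustness for unknown under-actuated systems. Falsification with a margin gives controllers that tolerate every $h<1/\gamma$, with gain independent of the number of states. Near the optimal robustness, the minimax gain for time-invariant plants is $\exp\exp\Theta(m\min\{m,\tau\})$. The question of Chen et al. (2022) therefore has a positive answer for a bounded number of inputs and a negative answer in general.

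Our lower bound requires $h>b$. We do not claim that the upper bound is tight for smaller $h$, or that its dependence on $\gamma$, $M$ and $\delta$ is optimal.

## Appendix A: Proof of Lemma 1

Fix a time $t\ge a$ at which the episode has not ended, so that $\Lambda\le S_a$. Consider the trials of the episode that have not failed, including the one in progress. Group them into maximal runs of consecutive trials.

A non-failed trial that starts at $s$ has energy at most $R^2E_s$. Within a run, $E_s$ at least halves from one trial to the next. A run that starts at time $s_1$ therefore has total energy at most $2R^2E_{s_1}$.

There are two ways for a run to start. If $s_1=a$, then $E_{s_1}\le S_a$. Otherwise, $s_1$ is the end of a failed trial $[s,s_1]$, and
$$E_{s_1}\le E_s+\|x\|^2_{[s,s_1]}\le2\|x\|^2_{[s,s_1]}.$$
Summing over the failed trials and the runs gives
$$S_t\le S_a+\Lambda+2R^2(S_a+2\Lambda)\le9R^2S_a .$$

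It remains to account for the final step of the episode. By (1)–(3) and $h<1\le M$,
$$|x_{t+1}|\le(M+h)\,2\gamma\sqrt{S_t}+F\le4\gamma M\sqrt{S_t}+F.$$
Hence
$$\sqrt{S_{t+1}}\le5\gamma M\sqrt{S_t}+F\le15\gamma MR\sqrt{S_a}+F\le C_0\max\{\sqrt{S_a},F\}.\qquad∎$$

## Appendix B: Proof of Lemma 2

**Case 1: $W=\infty$.** The sole committee member has $\Lambda_K=\Lambda$, so it is refuted when the episode ends. The candidates of a phase form a tree of depth at most $D$, with at most $DJ$ children per node. This tree has at most $2(DJ)^D$ nodes, and different episodes use different nodes.

**Case 2: $W<\infty$.** We first show that a trial contains at most $\ell$ votes. Suppose that a trial starting at $s$ has not ended by time $s+\ell$. Then $E_{s+jW}>E_s/2$ for $j=1,\dots,\lceil2R^2\rceil$. These windows are disjoint, so $\|x\|^2_{[s,s+\ell]}>R^2E_s$. The trial would then have failed, which is a contradiction.

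Let $\mu_K$ denote the weight of $K$. Let $\mu$ be the total weight of the list during an episode, and let $\mu'$ be the weight refuted at its end. Each vote retains at least a fraction $1/J$ of the committee's weight. Every final committee thus has weight at least $J^{-\ell}\mu=2\alpha\mu$. Summing over the failed trials,
$$2\alpha\mu\Lambda\le\sum_K\mu_K\Lambda_K\le\mu'\Lambda+\alpha\mu\Lambda .$$
Since $\Lambda>0$, we obtain $\mu'\ge\alpha\mu$.

The children of a candidate carry at most half of its weight. Each episode therefore multiplies the total weight by at most $1-\alpha/2$. A phase starts with weight $1$, and a nonempty list has weight at least $(2DJ)^{-D}$. If the phase has a $j$-th episode, then
$$e^{-\alpha(j-1)/2}\ge(2DJ)^{-D},$$
which gives $j\le N_W$.

The asymptotic forms follow from $D=O(m)$, $\ln J=O(m)$ and $\ell=O(W)$. ∎

## Appendix C: Proof of Proposition 2

Write $\Theta=[A\ B]$ and $e_i=u_i-K^*x_i$. Fix a failed trial $[s,t]$, and put
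$$I=[s,t-1],\qquad X=\|x\|_{[s,t]},\qquad Z=\big(\|z\|_I^2+|x_t|^2\big)^{1/2}\ge X .$$
For $i\in I$, we have
$$x_{i+1}=(A+BK^*)x_i+v_i,\qquad v_i=Be_i+(\Theta_i-\Theta)z_i+w_i+f_i .$$
Apply Definition 1 to the input sequence $(x_s,v_s,\dots,v_{t-1},0,0,\dots)$. Together with the triangle inequality, this gives
$$Z\le\|e\|_I+\gamma\big(|x_s|+\|v\|_I\big).$$

Since $W\ge\tau$, (2) and (3) imply $\|w\|_I\le h(Z+2\gamma\sqrt{E_s})$. Therefore,
$$\|v\|_I\le M\|e\|_I+\eta Z+hZ+2h\gamma\sqrt{E_s}+\|f\|_I .$$
Using $|x_s|\le\sqrt{E_s}$, $h\gamma=1-\delta$ and $\gamma,M\ge1$, we obtain
$$(\delta-\gamma\eta)Z\le3\gamma\sqrt{E_s}+2\gamma M\big(\|e\|_I+\|f\|_I\big).$$

We have $\gamma\eta\le\delta/4$. Because the trial failed, we also have $3\gamma\sqrt{E_s}\le3\gamma X/R=\delta X/4$. It follows that
$$\|e\|_I+\|f\|_I\ge\frac{\delta X}{4\gamma M}=4\eta X .$$
If the trial belongs to $\mathcal F_K$, then (3) gives $\|u-Kx\|_I\le\eta X$. Hence
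$$\|(K-K^*)x\|_I+\|f\|_I\ge3\eta X . \tag{11}$$

The sets $I$ of different trials are disjoint. Applying Minkowski's inequality to (11) over the trials in $\mathcal F_K$ yields
$$\sqrt{\Lambda_K}\,\big\|(K-K^*)\Sigma_K^{1/2}\big\|_F+F\ge3\eta\sqrt{\Lambda_K}.$$
For a refuted candidate, $\Lambda_K\ge\alpha\Lambda>\alpha S_a\ge F^2/\eta^2$. We conclude that $\|(K-K^*)\Sigma_K^{1/2}\|_F\ge2\eta$. ∎

## Appendix D: Proof of Theorem 1

The main step is to charge completed phases to the variation budget.

**Lemma 5.** *Let $W\ge\tau$. Suppose that a phase starts at a time $a$ with $\sqrt{S_a}\ge F_1$, and ends at time $a'$. Then*
$$\sum_{t=a}^{a'-1}\|\Theta_{t+1}-\Theta_t\|>\eta .$$

*Proof.* Suppose otherwise, and let $K^*$ be a $\gamma$-feedback for $\Theta_a$. Since $S_t$ is nondecreasing, Proposition 2 applies to every episode of the phase with $\Theta=\Theta_a$. We show that the list always contains a candidate $K$ with
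$$\|K-K^*\|_F^2\le m\gamma^2-2\eta^2d(K). \tag{12}$$
This contradicts the end of the phase.

The zero matrix satisfies (12). Now suppose that a candidate $K$ satisfying (12) is refuted. By (12), $d(K)\le D/2<D$, so its children are appended.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma_K$. They sum to at most one, so $\sigma_i\le1/D$ for $i>D$. Proposition 2 and (12) give, respectively,
$$\sum_i\sigma_i|(K-K^*)\phi_i|^2\ge4\eta^2,\qquad\sum_{i>D}\sigma_i|(K-K^*)\phi_i|^2\le\frac{m\gamma^2}D\le\eta^2 .$$
Hence $|(K-K^*)\phi_i|^2\ge3\eta^2$ for some $i\le\min\{D,n\}$.

Let $\omega$ be the rounding of $K^*\phi_i$, and let $K'$ be the child indexed by $(i,\omega)$. The projection in (4) is nonexpansive and fixes $K^*$. Therefore,
$$\|K'-K^*\|_F^2\le\|K-K^*\|_F^2-|(K-K^*)\phi_i|^2+|\omega-K^*\phi_i|^2\le\|K-K^*\|_F^2-2\eta^2 .$$
Thus $K'$ satisfies (12). ∎

We can now prove the theorem. Call an episode *early* if its starting time $a$ satisfies $\sqrt{S_a}\le F_1$. The first episode is early because $|x_1|\le F\le F_1$. If there are infinitely many early episodes, then $\|x\|\le F_1$, and the claimed bound follows from (3).

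Otherwise, count the episodes from the last early one onwards. Each belongs to one of the following:

- the phase that contains the last early episode;
- a later completed phase, of which there are at most $V/\eta$ by Lemma 5;
- a final unfinished phase.

By Lemma 2, there are at most $N_W(2+V/\eta)$ such episodes. By Lemma 1, each of them multiplies $\max\{\sqrt{S_t},F_1\}$ by at most $C_0$. Using (3), we get
$$\|z\|\le2\gamma\|x\|\le\frac{2\gamma}{\eta\sqrt\alpha}\,C_0^{\,N_W(2+V/\eta)}\,F .$$
This is the first bound. The estimates in Lemma 2 then give (5). ∎

## Appendix E: Proof of Theorem 2

Let $W^\dagger$ be the smallest element of $\mathcal W$ that is at least $\tau$. If $W^\dagger$ is finite, then $W^\dagger<\min\{2\tau,m\}$. If it is infinite, then $\tau>m/2$. In both cases,
$$N_{W^\dagger}=\exp O(m\min\{m,\tau\}).$$

All copies obey $|u_t|\le\gamma|x_t|$. This is the only property of the inputs outside the current episode that is used in Appendices A–C. Lemma 1 therefore applies to every episode of ROW. Lemmas 2 and 5 apply to the copy with window $W^\dagger$, whose phases span disjoint intervals $[a,a')$.

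Define $\alpha$, $F_1$ and early episodes using $W^\dagger$. If there are infinitely many early episodes, then $\|x\|\le F_1$ as before. Otherwise, the count in Appendix D shows that this copy runs at most $N_{W^\dagger}(2+V/\eta)$ episodes from the last early episode of ROW onwards. Since the copies take turns, ROW runs at most
$$|\mathcal W|\big(1+N_{W^\dagger}(2+V/\eta)\big)$$
episodes in that period. Each multiplies $\max\{\sqrt{S_t},F_1\}$ by at most $C_0$. As $|\mathcal W|\le2+\log_2m$, (5) follows. ∎

## Appendix F: Proofs for Section 6

### F.1 Proof of Lemma 3

The two block rows of $[A\ B]$ in (6) act on disjoint coordinates. Their norms are $\sqrt{(1-b)^2+b^2}\le1$ and $M$. Hence $\|[A\ B]\|=M$.

Take the feedback $u=-Q^\top p/M$, and let $v=(v^p,v^y)$ be a disturbance. The closed loop satisfies
$$Qy_{i+1}=-p_i+Qv^y_i,\qquad p_{i+1}=(1-b)p_i-bp_{i-1}+v_i^p+bQv^y_{i-1}.$$
Since $0<b<1/6$, the polynomial $\zeta^2-(1-b)\zeta+b$ has two real roots $r_1,r_2\in(0,1)$. On the unit circle, its modulus is at least $(1-r_1)(1-r_2)=2b$. Parseval's identity then gives
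$$\|p\|\le\frac{\|v^p\|+b\|v^y\|}{2b}.$$
Using $\rho\le\sqrt3$, we conclude that
$$\|(p,y,u)\|\le\rho\|p\|+\|v^y\|\le\frac\rho{2b}\|v^p\|+2\|v^y\|\le\sqrt{\frac{\rho^2}{4b^2}+4}\;\|v\|=\gamma\|v\| .$$
Any added coordinates are decoupled from the rest and have gain $1\le\gamma$. ∎

### F.2 Proof of Lemma 4

Let $G$ be an $m\times m$ matrix of independent standard Gaussians, with polar decomposition $G=QP$. By orthogonal invariance, $Q$ is uniform and independent of $P$, and $\mathbb EP=\beta I$ for some $\beta>0$.

We have $\mathbb E\operatorname{tr}P^2=m^2$ and $\mathbb E\operatorname{tr}P^4=m^2(2m+1)\le3m^3$. Hölder's inequality gives
$$m^2\le(m\beta)^{2/3}(3m^3)^{1/3},$$
so $\beta^2\ge m/3$.

Since $\mathbb E[G\mid Q]=\beta Q$, Jensen's inequality shows that, for every real $s$,
$$\mathbb E\,e^{s\beta\langle Q,\Psi\rangle}\le\mathbb E\,e^{s\langle G,\Psi\rangle}=e^{s^2\|\Psi\|_F^2/2}.$$
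The Chernoff bound now gives
$$\Pr\big[\langle Q,\Psi\rangle>r\|\Psi\|_F\big]\le e^{-\beta^2r^2/2}\le e^{-mr^2/6}.\qquad∎$$
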